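# Omnibus feature screening with Kendall's tau and Spearman's rho

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall's $\tau$ and Spearman's $\rho$ can both vanish under dependence, so they are regarded as blind to many effects. This article shows that their sample values, taken together, detect every dependence whose joint law is absolutely continuous with respect to the product of its margins. The test that rejects for large $|3\widehat\tau-2\widehat\rho|$, the TR statistic, is consistent against all such alternatives, including those with $\tau=\rho=0$. Up to scale, no other centred rank U-statistic of order three has this property. We deduce sure screening for TR without any lower bound on its population value. We then determine, on the logarithmic scale, the null probability of each individual value of $(\widehat\tau,\widehat\rho)$ in the moderate deviation range. This yields the best screening rule based on the two coefficients, together with its exact limiting power. For features with $\tau=\rho=0$, the transition occurs at $\log p\asymp\sqrt n$. A knockoff version controls the false discovery rate (FDR) for Gaussian designs.

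## 1 INTRODUCTION

When the number $p$ of features far exceeds the sample size $n$, it is customary to score each feature against the response and drop those with low scores. Fan and Lv (2008) did so with Pearson's correlation and proved the sure independence screening (SIS) property: all active features survive with probability tending to one. Later work used Kendall's $\tau$ (Li et al., 2012a), distance correlation (Li et al., 2012b) and projection correlation (Liu et al., 2022). Poignard et al. (2022) proposed screening with the measure $\mathrm{TR}=3\tau-2\rho$ of Lu et al. (2018), which costs $O(n\log n)$ per feature and needs no kernel. They proved SIS when $|\mathrm{TR}|$ is at least of order $n^{-\kappa}$ on the active set, with $\kappa<1/2$. This leaves open which dependences TR can actually see.

The received view is that it must miss many. Both coefficients vanish when $Y=X^2$ with $X$ symmetric, and they are asymptotically equivalent near independence (see Pinelis, 2022). To obtain a rank test that is consistent against all densities, Hoeffding (1948b) used a statistic of order five. Yanagimoto (1970) proved that the law of the rank pattern of four observations characterises independence, whereas that of three does not; see also Král' and Pikhurko (2013). The known consistent pattern tests accordingly have order at least four (Bergsma and Dassios, 2014; Baringhaus and Grübel, 2026; Grünewald and Huang, 2026).

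That reasoning concerns expectations only. Let $Y=X^2$ with $X$ continuous and symmetric, and let $\epsilon_j$ be the sign of the observation of $X$ with the $j$-th smallest modulus. Then

$$3\widehat\tau-2\widehat\rho=\binom n3^{-1}\sum_{j=1}^n(j-1)(n-j)\,\epsilon_j .$$

This has mean zero but is of size $n^{-1/2}$. Under independence the same statistic is of size $n^{-1}$, so the dependence is detected.

We make three main contributions.

(i) We prove that the phenomenon is general. TR gives an omnibus test, so three observations suffice, and TR is the only statistic of order three that works.

(ii) We prove SIS for TR under a condition that permits $\mathrm{TR}=0$.

(iii) We prove a local moderate deviation theorem for $(\widehat\tau,\widehat\rho)$ and derive the optimal way to combine the two coefficients.

The combination $3\tau-2\rho$ goes back to Daniels (1950). Fisher and Lee (1982) used it as a circular correlation and found its non-normal null limit. Even-Zohar (2020a) identified it as the only degenerate direction among centred three-point pattern statistics. To our knowledge, it has not been observed that this null behaviour characterises independence. Moderate deviations of degenerate U-statistics were studied by Eichelsbacher and Schmock (2003) and Drton et al. (2020). Those results concern tail events, whereas optimality among arbitrary rules requires the probabilities of single lattice points.

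Section 2 fixes the notation. Section 3 contains the omnibus and SIS results, Section 4 treats optimality and FDR control, and Section 5 works out three examples. The proofs are in the Supplementary Material.

## 2 FRAMEWORK

We observe $n\ge4$ independent copies of $(Y,X_1,\dots,X_p)$, with $p\geq 2$. The active set $\mathcal S$ consists of the features on which the conditional law of $Y$ depends, and $k_0=\mathrm{card}(\mathcal S)$.

Consider one pair $(X,Y)$. Ties are broken at random, independently for each variable. This amounts to replacing $X$ by a variable $U$ drawn uniformly from $[F_X(X-),F_X(X)]$, and $Y$ by the analogous $V$. The law $\mu$ of $(U,V)$ has uniform margins, and we call it the copula. It equals the Lebesgue measure $\Pi$ on $[0,1]^2$ exactly when $X$ and $Y$ are independent.

We call the pair **regular** if $\mathbb P_{XY}\ll\mathbb P_X\otimes\mathbb P_Y$, in which case $\mu\ll\Pi$. A pair is regular if it has a joint density, if its mutual information is finite, or if one of its variables is discrete. Moreover, every pair $(X_k,Y)$ is regular, whatever the design, when the conditional law of $Y$ has a density with respect to a fixed $\sigma$-finite measure.

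With sums running over distinct indices, let

$$\widehat\tau=\frac{\sum_{i,j}\operatorname{sgn}(U_i-U_j)\operatorname{sgn}(V_i-V_j)}{n(n-1)},\qquad
\widehat\rho=\frac{3\sum_{i,j,l}\operatorname{sgn}(U_i-U_j)\operatorname{sgn}(V_i-V_l)}{n(n-1)(n-2)} .$$

Their means are $\tau$ and $\rho$. The usual Spearman coefficient is $\{(n-2)\widehat\rho+3\widehat\tau\}/(n+1)$ (Hoeffding, 1948a), so $(\widehat\tau,\widehat\rho)$ is equivalent to the classical pair. Put

$$\widehat T=3\widehat\tau-2\widehat\rho,\qquad \theta=3\tau-2\rho,\qquad \sigma^2=\lim_{n\to\infty} n\operatorname{Var}(\widehat T),\qquad \zeta=\sigma^2+4\theta^2 .$$

A subscript $k$ refers to the pair $(X_k,Y)$. TR screening returns

$$\widehat{\mathcal S}^{\lambda}=\{k:\ |\widehat T_k|\ge\lambda\}.$$

We write $\mathbb P_0$ for probability under independence. The letters $c$ and $C$ denote positive absolute constants whose values may change.

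## 3 SCREENING PROCEDURES

We measure the strength of a feature by $\zeta_k$ instead of $|\theta_k|$.

**Assumption 1.** *There are $L_1>0$ and $0\le\kappa<1/2$ such that $\min_{k\in\mathcal S}\zeta_k\ge L_1n^{-2\kappa}$.*

Since $\zeta\ge4\theta^2$, this follows from the minimum signal condition of Poignard et al. (2022). The next result shows that it is much weaker.

### 3.1 TR detects every regular dependence

Let $s$ be the $1$-periodic function with $s(x)=1-2x$ on $(0,1)$ and $s(0)=0$, and let

$$g(u,v)=\int s(u-u')\,s(v-v')\,d\mu(u',v').$$

Lemma A.1 establishes two identities. The first is

$$\zeta=36\int g^2\,d\mu. \tag{1}$$

The second holds for every rectangle $R=[u_1,u_2]\times[v_1,v_2]$ in the unit square:

$$g(u_2,v_2)-g(u_1,v_2)-g(u_2,v_1)+g(u_1,v_1)=4\{\mu(R)-\Pi(R)\}. \tag{2}$$

Thus $\zeta$ is a circular analogue of Hoeffding's coefficient, of the kind used by Rothman (1971) on the torus. It is a functional of higher order that TR expresses through its fluctuations.

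**Theorem 3.1.**

*(a) A regular pair is independent if and only if $\zeta=0$. Moreover, for all $M,\delta>0$, $\zeta$ is bounded away from zero over the pairs with mutual information at most $M$ and $\sup|F_{XY}-F_XF_Y|\ge\delta$.*

*(b) Under independence, $\mathbb E_0(n\widehat T)^2\le8$. For every pair with $\zeta>0$ and every $x\ge0$,*

$$\mathbb P\big(n|\widehat T|\le x\big)\le\frac{C(1+x)}{\sqrt{n\zeta}} . \tag{3}$$

*(c) The test that rejects when $|\widehat T|$ exceeds its null $(1-\alpha)$-quantile has type II error at most $C/\sqrt{\alpha n\zeta}$. It is therefore consistent against every dependent regular pair.*

Two remarks extend this result.

(i) For any copula $\mu\ne\Pi$, regular or not, (2) gives $\int g^2d\Pi>0$. By (1), the mixture $(1-a)\Pi+a\mu$ has $\zeta\ge36a^2(1-a)\int g^2d\Pi$. Hence the power against local mixtures tends to one as soon as $a\sqrt n\to\infty$. The case $a=1/2$ gives a test that is consistent against all alternatives: first replace each response, with probability $1/2$, by that of a spare observation.

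(ii) Regularity and dependence are preserved by Borel injections into $\mathbb R$. By this device, also noted by Chatterjee (2021), the consistency statement extends to vectors and to other standard Borel data.

### 3.2 Sure screening without a population signal

Let $\mathcal M_\lambda=\{k:\ |\theta_k|>\lambda/2\text{ or }\sigma_k^2>\lambda\}$. This set contains no feature that is independent of $Y$.

**Theorem 3.2.** *For every $\lambda>0$,*

$$\mathbb P\big(\mathcal S\subseteq\widehat{\mathcal S}^\lambda\big)\ge1-C(1+n\lambda)\sum_{k\in\mathcal S}(n\zeta_k)^{-1/2},\qquad
\mathbb P\big(\widehat{\mathcal S}^\lambda\subseteq\mathcal M_\lambda\big)\ge1-Cp\,e^{-cn\lambda}.$$

*Let Assumption 1 hold, and take $\lambda_n=L_2\log p/n$ with $L_2$ a large enough absolute constant. Then $\mathcal S\subseteq\widehat{\mathcal S}^{\lambda_n}\subseteq\mathcal M_{\lambda_n}$ with probability $1-O(k_0n^{\kappa-1/2}\log p+1/p)$.*

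We add two comments.

(i) Every fixed dependent regular feature is retained when $\log p=o(\sqrt n)$. A threshold of order $n^{-\kappa}$ with $\kappa<1/2$ would discard all those with $\theta_k=0$.

(ii) The error probability decays only polynomially, and Theorem 4.2 shows that a single evaluation of the two coefficients cannot go beyond $\log p\asymp\sqrt n$. Repeated evaluation can. Split the sample into $B$ blocks of size $b\geq4$, and keep a feature if $b|\widehat T|\ge6$ in more than half of them. By Theorem 3.1(b), an independent feature passes a block with probability below $1/4$. A feature with $b\zeta_k\ge C$ passes with probability above $3/4$. Each is then misclassified with probability at most $e^{-B/8}$. Under Assumption 1, this restores the usual range $\log p=o(n^{1-2\kappa})$.

### 3.3 Other statistics of order three

A *three-point statistic* is a U-statistic of order three whose kernel depends only on the rank pattern of its arguments and has mean zero under independence. Examples are $\widehat\tau$, $\widehat\rho$ and $\widehat T$.

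**Theorem 3.3.**

*(a) Let $\widehat H$ be a three-point statistic that is not a multiple of $\widehat T$. There is a dependent pair with a polynomial copula density such that $\sqrt n\,\widehat H$ has a centred nondegenerate normal limit, both for this pair and under independence. Hence the test based on $|\widehat H|$ is not consistent.*

*(b) There is a dependent, non-regular pair for which $\mathbb E(n\widehat T)^2\le8$ for all $n\geq 4$.*

So three is the least order of a rank U-statistic that detects all regular dependence. The failure in (b) derives from the same singular laws that defeat Hoeffding's test.

## 4 OPTIMAL SCREENING AND FDR

Lu et al. (2018) chose the weights $3$ and $-2$ to minimise a variance. We now ask which function of $(\widehat\tau,\widehat\rho)$, linear or not, screens best. Define

$$J(t,r)=\sup_{|\gamma|<1}\Big\{\frac{\pi^2}{6}\gamma t+\frac{r^2}{2\psi(\gamma)}\Big\},\qquad
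\psi(\gamma)=\frac{36}{\pi^4}\sum_{j,l\ge1}\frac1{j^2l^2-\gamma^2},$$

and $\widehat J=J(\widehat T,\widehat\rho)$. Since $\psi\ge\psi(0)=1$,

$$\max\Big(\frac{\pi^2}6|t|,\frac{r^2}2\Big)\le J(t,r)\le\frac{\pi^2}6|t|+\frac{r^2}2 . \tag{4}$$

Let $R_i$ be the $V$-rank of the observation with $U$-rank $i$. Let $N_1$ be the number of inversions of $(R_1,\dots,R_n)$, and let $N_2=\frac12\sum_i(R_i-i)^2$. Both are integers, and $(\widehat T,\widehat\rho)$ is an invertible affine function of $(N_1,N_2)$. Let $\Lambda_n$ be the image of $\mathbb Z^2$ under this function.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there are $K,\delta>0$ such that the following hold for all $n\ge4$.*

*(a) If $0\le y\le\delta n$, then $\mathbb P_0(n\widehat J\ge y)\le Ke^{-(1-\epsilon)y}$.*

*(b) If $K\log n\le y\le\delta n$, then every $(t,r)\in\Lambda_n$ with $nJ(t,r)\le y$ satisfies*

$$\mathbb P_0\big(\widehat T=t,\ \widehat\rho=r\big)\ge e^{-(1+\epsilon)y}.$$

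*In particular, $-\log\mathbb P_0(\widehat T=t,\widehat\rho=r)\sim nJ(t,r)$ for lattice points with $\log n\ll nJ(t,r)\ll n$.*

Following the principle of Hoeffding (1965), we use this rate function as the screening statistic. A *rule* keeps feature $k$ when $(\widehat\tau_k,\widehat\rho_k)$ falls in an arbitrary set depending on $n$ and $p$. We call it *sparse* if it keeps an independent feature with probability at most $p^{-1+o(1)}$. In the regime below, this includes every rule that keeps on average at most $n$ out of $p$ independent features.

**Theorem 4.2.** *Let $\log n\ll\log p\ll n$.*

*(a) There is a sequence $\epsilon_n\to0$ such that $\widehat{\mathcal S}^J=\{k:\ n\widehat J_k\ge(1+\epsilon_n)\log p\}$ is sparse and, with probability tending to one, contains no feature independent of $Y$.*

*(b) Fix a sparse rule and $\epsilon>0$. For all large $n$ and for every data set, each feature kept by the rule satisfies $n\widehat J_k\ge(1-\epsilon)\log p$.*

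*(c) Consider a feature whose law may depend on $n$, and put*

$$(t_n,r_n,w_n)=\Big(\frac{n\theta}{\log p},\ \rho\sqrt{\frac n{\log p}},\ \frac{\sigma\sqrt n}{\log p}\Big).$$

*If the norm of this vector tends to infinity, then $\widehat{\mathcal S}^J$ keeps the feature with probability tending to one. If the vector tends to $(t,r,w)$, with $w>0$ or $J(t,r)\ne1$, then this probability tends to*

$$\mathbb P\big(J(t+w\xi,r)\ge1\big),\qquad \xi\sim\mathcal N(0,1),$$

*and no sparse rule has a larger upper limit.*

In particular, take a fixed dependent regular pair with $\tau=\rho=0$, so that $\sigma>0$ by Theorem 3.1. If $\log p/\sqrt n\to a\in[0,\infty]$, the best possible retention probability tends to

$$\mathbb P\Big(|\xi|\ge\frac{6a}{\pi^2\sigma}\Big). \tag{5}$$

By (4), TR with threshold $(6/\pi^2)(1+\epsilon_n)\log p/n$ is also sparse, and it attains (5).

We turn to FDR control. Suppose that $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known, and fix a diagonal matrix $\mathbf D$ with $0\prec\mathbf D\prec2\Sigma$. The procedure has three steps.

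(i) Draw Gaussian knockoffs $\widetilde X$ with $\operatorname{Cov}(X,\widetilde X)=\Sigma-\mathbf D$ (Candès et al., 2018), and set $Z_j=X_j-\widetilde X_j$.

(ii) Compute the exact null p-value of $|\widehat T|$ for each pair $(Z_j,Y)$.

(iii) Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha$, and call its output $\widehat{\mathcal S}(\alpha)$.

The use of knockoff differences to obtain independent statistics comes from the fixed-design literature (Li and Fithian, 2021; Sarkar and Tang, 2022). Let $\zeta_j^Z$ be the value of $\zeta$ for $(Z_j,Y)$.

**Theorem 4.3.** *For every conditional law of $Y$ and all $n$ and $p$, the FDR of $\widehat{\mathcal S}(\alpha)$ is at most $\alpha$, and*

$$\mathbb P\big(\mathcal S\subseteq\widehat{\mathcal S}(\alpha)\big)\ge1-C\log(ep/\alpha)\sum_{j\in\mathcal S}(n\zeta_j^Z)^{-1/2}.$$

*Moreover, $\zeta_j^Z>0$ for every $j\in\mathcal S$ in each single-index model $Y=F(\beta^\top X,\varepsilon)$ and in each additive model $Y=\sum_jf_j(X_j)+\varepsilon$ with integrable terms. Here $\varepsilon$ is independent of $X$.*

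## 5 APPLICATIONS

### 5.1 Effects with no monotone component

Let $Y=f(X_1)+h(X_2,\dots,X_d)+\varepsilon$ with $d$ fixed and all terms integrable. Assume that $X_1$ is symmetric and independent of the other features, that $f$ is even with $f(X_1)$ non-constant, and that $\varepsilon$ is independent noise with a density. Then $(X_1,Y)$ is dependent and regular, with $\tau=\rho=0$. TR retains $X_1$ when $\log p=o(\sqrt n)$. By (5), every sparse rule loses it when $\sqrt n\ll\log p\ll n$.

### 5.2 Weak Gaussian dependence

Let $(X_k,Y)$ be Gaussian with correlation $\varrho=a\sqrt{\log p/n}$, in the regime of Theorem 4.2. Here $\tau=\frac2\pi\arcsin\varrho$ and $\rho=\frac6\pi\arcsin(\varrho/2)$, so $\theta=O(\varrho^3)$. Lemma A.1 gives $\sigma=O(\varrho)$, and hence $(t,r,w)=(0,3a/\pi,0)$.

At thresholds of order $\log p/n$, TR discards this feature for every $a$. This is consistent with its weak performance on the linear models of Poignard et al. (2022). The statistic $\widehat J$ retains the feature when $|a|>\pi\sqrt2/3$, and no sparse rule does so below that value.

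### 5.3 Categorical responses

If $Y$ is categorical, every pair is regular. With random tie-breaking and $\log p=o(\sqrt n)$, TR therefore retains any fixed feature whose class-conditional laws are not all equal.

# Supplementary Material

Section A collects the tools, and Section B proves the theorems in the order stated.

## A U-STATISTIC TOOLKIT

We freely use the Hoeffding decomposition and the inequalities of Hoeffding and Bernstein. A kernel is *canonical* if it integrates to zero in each argument. We also need two published bounds.

**Arcones and Giné (1993, Proposition 2.3).** Let $H$ be a U-statistic of order $m\in\{2,3\}$ with a canonical kernel $h$ such that $|h|\le b$ and $\mathbb Eh^2\le\nu^2$. For $t>0$,

$$\mathbb P(|H|\ge t)\le C\exp\Big(-\frac{c\,n\,t^{2/m}}{\nu^{2/m}+(b\,t^{1/m})^{2/(m+1)}}\Big). \tag{6}$$

If $b$ is an absolute constant, it follows that $\mathbb P(|H|\ge t)\le C\exp(-cnt^{2/m})$, and in both cases that $\mathbb P(|H|\ge t)\le Ce^{-cnt}$.

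**Chen and Shao (2007, Theorem 3.1, for a bounded kernel).** Let $H$ be a U-statistic of order three with a symmetric kernel bounded by one and asymptotic variance $\sigma^2>0$. Then

$$\sup_z\big|\mathbb P\big(\sqrt n(H-\mathbb EH)\le\sigma z\big)-\Phi(z)\big|\le\frac C{\sigma\sqrt n}. \tag{7}$$

**Lemma A.1.** *The statistic $\widehat T$ is the U-statistic whose kernel is the signature of the three-point pattern. It equals $3A-6B$, where $A$ and $B$ are the averages over distinct indices of $s(U_i-U_j)s(V_i-V_j)$ and $s(U_i-U_j)s(V_i-V_l)$. Moreover,*

$$\theta=3\int g\,d\mu,\qquad\sigma^2=36\operatorname{Var}_\mu(g),$$

*and (1) and (2) hold. The function $g$ is bounded by one and is $4$-Lipschitz in each variable. If $\mu$ has density $q$, then $\|g\|_\infty\le\|q-1\|_1$.*

*Proof.* Let $o(u_1,u_2,u_3)=\operatorname{sgn}(u_1-u_2)+\operatorname{sgn}(u_2-u_3)+\operatorname{sgn}(u_3-u_1)$. This function is alternating and equals $\pm1$ at distinct points, so $h=o(u_1,u_2,u_3)\,o(v_1,v_2,v_3)$ is the signature of the pattern.

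Expand $h$ into nine terms. The three terms that use the same pair of indices twice each average to $\widehat\tau$. The other six each average to $-\widehat\rho/3$. So $h$ is the kernel of $\widehat T$.

On $(-1,1)$ we have $s(x)=\operatorname{sgn}(x)-2x$. The linear terms cancel around a cycle, so $\operatorname{sgn}$ may be replaced by $s$ in $o$. The same expansion then gives $\widehat T=3A-6B$.

The function $s$ has mean zero and the margins are uniform. Hence the kernel of $B$ has conditional mean zero given any single observation. Therefore $\theta=3\int g\,d\mu$ and $\mathbb E[h\mid U_1=u,V_1=v]=2g(u,v)+\theta/3$. Since $\sigma^2$ is nine times the variance of this projection, we obtain $\sigma^2=36\operatorname{Var}_\mu(g)$, and (1) follows.

Finally, for almost every $u'$,

$$s(u_2-u')-s(u_1-u')=2\big\{\mathbf 1(u_1<u'<u_2)-(u_2-u_1)\big\}.$$

This gives the Lipschitz bound. Multiplying by the analogous expression in $v'$ and integrating gives (2). The bounds on $\|g\|_\infty$ hold because $|s|\le1$ and $g\equiv0$ when $\mu=\Pi$. □

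**Lemma A.2.** *For every pair and every $t>0$,*

$$\operatorname{Var}(\widehat T)\le\frac{\sigma^2}n+\frac8{n^2},\qquad
\mathbb P\big(|\widehat T-\theta|\ge t\big)\le C\exp\big(-cn\min(t,\,t^2/\sigma^2)\big).$$

*Proof.* Write $\widehat T-\theta=H_1+3H_2+H_3$. Here $H_1$ is an average of bounded centred i.i.d. variables with variance $\sigma^2$. The terms $H_2$ and $H_3$ have bounded canonical kernels, whose second moments satisfy $3\nu_2^2+\nu_3^2\le1$. They contribute

$$9\nu_2^2\binom n2^{-1}+\nu_3^2\binom n3^{-1}\le\frac6{n(n-1)}\le\frac8{n^2}$$

to the variance. For the tail bound, apply Bernstein's inequality to $H_1$ and (6) to $H_2$ and $H_3$. □

We next express $\theta$ and $\rho$ in Fourier coordinates. For $j\ge1$ and $l\in\mathbb Z\setminus\{0\}$, the functions

$$\chi_{j,l}=\sqrt2\cos2\pi(ju-lv),\qquad\tilde\chi_{j,l}=\sqrt2\sin2\pi(ju-lv)$$

are orthonormal in $L^2(\Pi)$ and integrate to zero along horizontal and vertical lines. Let $\mathcal H$ be their closed span, and let $\mathcal H_m$ be the span of those with $j,|l|\le m$. Let $\mathcal D$ be the operator that multiplies $\chi_{j,l}$ and $\tilde\chi_{j,l}$ by $1/(jl)$.

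From $s(x)=\frac2\pi\sum_{j\geq1}\sin(2\pi jx)/j$ we obtain

$$\varphi(u,v):=3(2u-1)(2v-1)=3s(u)s(v)=\frac6{\pi^2}\sum_{j\ge1,\,l\ne0}\frac{\cos2\pi(ju-lv)}{jl}. \tag{8}$$

Define

$$Q(f)=\frac3{\pi^2}\langle f,\mathcal Df\rangle,\qquad L(f)=\langle\varphi,f\rangle .$$

By (8) and Lemma A.1, a copula with density $1+f$, where $f\in\mathcal H$, has $\theta=Q(f)$ and $\rho=L(f)$. Also, $\psi(\gamma)=\langle\varphi,(I-\gamma\mathcal D)^{-1}\varphi\rangle$. If $s_m$ is the $m$-th partial Fourier sum of $s$, then $\varphi_m(u,v)=3s_m(u)s_m(v)$ is the projection of $\varphi$ on $\mathcal H_m$.

**Lemma A.3.** *We have*

$$J(t,r)=\min\big\{\tfrac12\|f\|^2:\ f\in\mathcal H,\ Q(f)=t,\ L(f)=r\big\}.$$

*Some minimiser is orthogonal to $\tilde\chi_{2,\pm1}$ and, for every $m\ge1$, lies within distance $2|r|\,\|\varphi-\varphi_m\|$ of $\mathcal H_m$. Moreover, $J(xt,\sqrt x\,r)=xJ(t,r)$ for $x>0$, and*

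$$|J(t,r)-J(t',r')|\le\frac{\pi^2}6|t-t'|+\frac12|r^2-r'^2|. \tag{9}$$

*Proof.* The last two claims follow from the definition of $J$ and from $\psi\ge1$.

For $|\gamma|<1$, the Cauchy–Schwarz inequality gives $L(f)^2\le\psi(\gamma)\langle f,(I-\gamma\mathcal D)f\rangle$. Equivalently,

$$\frac{\pi^2}6\gamma\,Q(f)+\frac{L(f)^2}{2\psi(\gamma)}\le\frac12\|f\|^2 .$$

So every feasible $f$ has $\frac12\|f\|^2\ge J(t,r)$. Equality holds in the display for $f_\gamma=r(I-\gamma\mathcal D)^{-1}\varphi/\psi(\gamma)$, which satisfies $L(f_\gamma)=r$.

As $\gamma\to\pm1$, $f_\gamma$ converges to $f_\pm=r\chi_{1,\pm1}/\langle\varphi,\chi_{1,\pm1}\rangle$. Since $\langle\varphi,\chi_{1,\pm1}\rangle^2=18/\pi^4$, we have $Q(f_\pm)=\pm\pi^2r^2/6$.

If $|t|<\pi^2r^2/6$, continuity provides $\gamma$ with $Q(f_\gamma)=t$, and this $f_\gamma$ is a minimiser. Otherwise, let $\pm$ be the sign of $t$, and add to $f_\pm$ a multiple of $\tilde\chi_{1,\pm1}$ so that $Q=t$. The resulting $f$ has $L(f)=r$ and $\frac12\|f\|^2=\pi^2|t|/6\le J(t,r)$, so it is a minimiser.

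In both cases, each coefficient with $|jl|\ge2$ is at most $2|r|$ times the corresponding coefficient of $\varphi$ in modulus. This proves the remaining claims. □

## B Proofs

### Proof of Theorem 3.1

(a) Under independence $g\equiv0$, so $\zeta=0$. Conversely, suppose that $\mu$ has a density $q$ and that $\zeta=0$. By (1) and continuity, $g$ vanishes on the support $\Gamma$ of $\mu$.

Almost every $z\in\Gamma$ is an interior point of the unit square, a density point of $\Gamma$, and a Lebesgue point of $q$. Fix such a $z$. For small $a>0$, the part of $z+[0,2a]^2$ outside $\Gamma$ has area less than $a^2$. Hence there is $z'\in z+[0,a]^2$ such that all four corners of the square $R_a=z'+[0,a]^2$ lie in $\Gamma$. By (2), $\mu(R_a)=\Pi(R_a)$. Consequently,

$$|1-q(z)|\le a^{-2}\int_{z+[0,2a]^2}|q-q(z)|\,d\Pi\longrightarrow0\qquad(a\to0).$$

So $q=\mathbf 1_\Gamma$ almost everywhere. Since $q$ integrates to one, $\mu=\Pi$.

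For the uniform claim, suppose that $\zeta\to0$ along a sequence of pairs in the stated class. Along a subsequence, their copulas converge weakly to a copula $\mu$, and the distribution functions converge uniformly. The separation by $\delta$ gives $\mu\ne\Pi$. Relative entropy with respect to $\Pi$ is at most $M$ along the sequence and is lower semicontinuous, so $\mu\ll\Pi$.

The functions $g$ converge pointwise, because their integrands are bounded and are continuous off finitely many $\mu$-null lines. They converge uniformly because they are equi-Lipschitz. By (1), $\mu$ has $\zeta=0$, which is a contradiction.

(b) The null bound is part of Lemma A.2. In proving (3), we may assume that $n\zeta\ge1$.

Suppose first that $\sigma^2\ge\zeta/2$. The event in (3) places $\sqrt n(\widehat T-\theta)/\sigma$ in an interval of length $2x/(\sigma\sqrt n)$, so (7) gives (3).

Suppose instead that $\sigma^2<\zeta/2$, so that $\theta^2>\zeta/8$. If $x\ge n|\theta|/2$, then $x/\sqrt{n\zeta}\ge\sqrt{n/32}$, and (3) is trivial. Otherwise, Chebyshev's inequality bounds the probability by

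$$\frac{4\operatorname{Var}(\widehat T)}{\theta^2}\le\frac{16}n+\frac{256}{n^2\zeta}\le\frac{272}n .$$

This is at most $C/\sqrt{n\zeta}$ because $\zeta\le36$.

(c) By (b), the null $(1-\alpha)$-quantile of $n|\widehat T|$ is at most $\sqrt{8/\alpha}$. Now apply (3) and (a). □

### Proof of Theorem 3.2

The first inequality follows from (3) and a union bound. If $k\notin\mathcal M_\lambda$, then $|\widehat T_k|\ge\lambda$ forces $|\widehat T_k-\theta_k|\ge\lambda/2$. Since $\sigma_k^2\le\lambda$, Lemma A.2 bounds the probability of this event by $Ce^{-cn\lambda}$. A union bound gives the second inequality, and the last claim follows by substitution. □

### Proof of Theorem 3.3

(a) Let $h$ be the kernel of $\widehat H$, viewed as a function on the six patterns, so that its values sum to zero. Its first projection under $\Pi$ is

$$h_1(u,v)=\frac12\sum_{i,j=1}^3a_{ij}\,b_i(u)\,b_j(v),\qquad b_i(u)=\binom2{i-1}u^{i-1}(1-u)^{3-i},$$

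where $a_{ij}$ is the sum of $h$ over the two patterns that send $i$ to $j$.

These nine pairs of patterns are exactly the pairs made of one even and one odd permutation. The $b_i$ are linearly independent, so $h_1\equiv0$ would force $h$ to be a multiple of the signature, as in Even-Zohar (2020a). Hence $h_1\not\equiv0$. The row and column sums of $(a_{ij})$ vanish, so $h_1$ integrates to zero along horizontal and vertical lines.

Let $P$ be the cubic Legendre polynomial on $[0,1]$. Then $f(u,v)=P(u)P(v)$ is orthogonal to $h_1$. For small $\eta>0$ and $|b|\le1$, the function $1+\eta(f+bh_1)$ is a copula density different from $1$. Under it,

$$\mathbb E\widehat H=3\eta b\|h_1\|^2+O(\eta^2),$$

uniformly in $b$. By continuity, this mean vanishes for some $b\in(-1,1)$. For small $\eta$ the first projection still has positive variance. The central limit theorem for U-statistics now applies under both laws.

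(b) Yanagimoto (1970) constructed a dependent pair $(U_0,V_0)$ with uniform margins whose distribution function satisfies $F_0(U_0,V_0)=U_0V_0$ almost surely; see also Even-Zohar (2020b, Section 4). With independent fair signs $\epsilon,\epsilon'$, put

$$U=\frac{1+\epsilon U_0}2,\qquad V=\frac{1+\epsilon'V_0}2 .$$

This pair is dependent and has uniform margins. Since $s$ is odd, $g$ vanishes on the lines $u=1/2$ and $v=1/2$. Applying (2) to the rectangle with opposite corners $(1/2,1/2)$ and $(U,V)$ gives

$$|g(U,V)|=|F_0(U_0,V_0)-U_0V_0|=0 .$$

Thus $\theta=\sigma=0$, and Lemma A.2 gives the moment bound. The pair is not regular, by Theorem 3.1(a). □

### Proof of Theorem 4.1

We may assume $y>0$, and we put $x=y/n\le\delta$. Given $\epsilon$, the constants are chosen in this order: $\eta$ small, $m$ large, $\delta$ small, $K$ large. We write $C_m$ for constants that depend only on $m$.

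**Part (a).** Define $\widehat f\in\mathcal H_m$ by $\langle\widehat f,\phi\rangle=n^{-1}\sum_i\phi(U_i,V_i)$ for all $\phi\in\mathcal H_m$. By (8),

$$Q(\widehat f)=\frac3{n^2}\sum_{i,j=1}^n s_m(U_i-U_j)\,s_m(V_i-V_j),\qquad L(\widehat f)=\frac1n\sum_i\varphi_m(U_i,V_i).$$

The diagonal terms of the first sum vanish. By Lemma A.1,

$$\widehat T-\frac n{n-1}Q(\widehat f)=A'-6B,$$

where $A'$ is a U-statistic of order two. Its kernel is canonical under $\Pi$, is bounded by $C_m$, and has $L^2$ norm $\nu_m=\|\varphi-\varphi_m\|\to0$. The symmetrised kernel of $B$ is also canonical under $\Pi$. By (6),

$$\mathbb P_0\Big(\Big|\widehat T-\frac n{n-1}Q(\widehat f)\Big|\ge\eta x\Big)\le C\exp\Big(-\frac{c\eta y}{\nu_m+C_mx^{1/3}}\Big)+C\exp\big(-cn(\eta x)^{2/3}\big).$$

Next, the linear term in the Hoeffding decomposition of $\widehat\rho$ is $n^{-1}\sum_i\varphi(U_i,V_i)$. Bernstein's inequality for $\varphi-\varphi_m$, together with (6) for the other terms, gives

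$$\mathbb P_0\big(|\widehat\rho-L(\widehat f)|\ge\eta\sqrt x\big)\le2\exp\Big(-\frac{c\eta^2y}{\nu_m^2+C_m\sqrt x}\Big)+C\exp\big(-cn\eta\sqrt x\big).$$

For $m$ large and then $\delta$ small, both bounds are at most $Ce^{-y}$.

Let $\mathcal F$ be a finite $\eta$-net of the unit sphere of $\mathcal H_m$. Then $(1-\eta)\|\widehat f\|\le\max_{\phi\in\mathcal F}\langle\widehat f,\phi\rangle$. Each $\phi\in\mathcal F$ is centred, has variance one, and is bounded by $C_m$. Bernstein's inequality gives

$$\mathbb P_0\big(\tfrac12\|\widehat f\|^2\ge(1-\epsilon/2)x\big)\le|\mathcal F|\exp\Big(-\frac{(1-\eta)^2(1-\epsilon/2)\,y}{1+C_m\sqrt x}\Big)\le|\mathcal F|\,e^{-(1-\epsilon)y}.$$

Outside these three events, $|Q(\widehat f)|\le x$ and $|L(\widehat f)|\le\sqrt{2x}$. Lemma A.3 and (9) then yield

$$\widehat J\le(1-\epsilon/2)x+C(\eta+1/n)x<x,$$

provided $\eta$ is small and $n$ exceeds a constant depending on $\epsilon$. For smaller $n$, the value $y\le\delta n$ is bounded, and it suffices to enlarge $K$.

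**Part (b).** The condition $K\log n\le\delta n$ allows us to assume that $n$ is as large as needed. Let $(N_1^*,N_2^*)\in\mathbb Z^2$ correspond to $(t,r)$. We first reach a small neighbourhood of this point by a change of measure, and then reach the point itself by a bounded number of transpositions.

*Step 1: a family of copulas surrounding the target.* Put $(t_0,r_0)=(t/x,r/\sqrt x)$. Then $J(t_0,r_0)\le1$ and $|r_0|\le\sqrt2$. Let $f_0$ be the projection on $\mathcal H_m$ of the minimiser for $(t_0,r_0)$ given by Lemma A.3. For $m\ge2$ large enough, uniformly in the target,

$$\|f_0\|^2\le2,\qquad|Q(f_0)-t_0|\le\eta^4,\qquad|L(f_0)-r_0|\le\eta^4 .$$

For $\omega=(a,b)$ in $\Omega=[-\eta,\eta]\times[-\eta^3,\eta^3]$, let

$$f_\omega=f_0+\max(a,0)\,\tilde\chi_{2,1}+\max(-a,0)\,\tilde\chi_{2,-1}+b\,\varphi_1/\|\varphi_1\|^2 .$$

The functions $\tilde\chi_{2,\pm1}$ are eigenfunctions of $\mathcal D$ and are orthogonal to $f_0$, $\varphi_1$ and $\varphi$. Hence

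$$Q(f_\omega)=t_0+\frac3{2\pi^2}\,a|a|+O(\eta^3),\qquad L(f_\omega)=L(f_0)+b .$$

For $\eta$ small, we therefore have $\frac12\|f_\omega\|^2\le1+\epsilon/8$ on $\Omega$, and

$$\pm\{Q(f_\omega)-t_0\}\ge2\eta^4\ \text{ if }a=\pm\eta,\qquad\pm\{L(f_\omega)-r_0\}\ge2\eta^4\ \text{ if }b=\pm\eta^3 . \tag{10}$$

Since $\|f_\omega\|_\infty\le C_m$, for $\delta$ small the function $q_\omega=1+\sqrt x f_\omega$ is a copula density bounded below by $1/2$. It has $\theta=xQ(f_\omega)$ and $\rho=\sqrt xL(f_\omega)$. By Lemma A.1, it has $\sigma^2\le144x$. A Taylor expansion gives

$$\int q_\omega\log q_\omega\,d\Pi\le\frac x2\|f_\omega\|^2+C_mx^{3/2}\le(1+\epsilon/4)x .$$

*Step 2: a coupling.* Let $(U_i,W_i)$ be i.i.d. with law $\Pi$, and define $V_i(\omega)$ by

$$\int_0^{V_i(\omega)}q_\omega(U_i,v)\,dv=W_i .$$

For each $\omega$, the points $(U_i,V_i(\omega))$ form an i.i.d. sample from $q_\omega$. For $\delta$ small,

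$$|V_i(\omega)-V_i(\omega')|\le2\|q_\omega-q_{\omega'}\|_\infty\le|\omega-\omega'| .$$

Divide $\Omega$ into $n^3\times n^3$ congruent cells. Each has diameter at most $n^{-3}$, and there are at most $4n^6$ vertices. At a given vertex $\omega$, each of the following events fails with probability $O(n^{-7})$.

- **(E1)** $|\widehat T-xQ(f_\omega)|\le\eta^4x$ and $|\widehat\rho-\sqrt xL(f_\omega)|\le\eta^4\sqrt x$.
- **(E2)** $\sum_i\log q_\omega(U_i,V_i(\omega))\le(1+\epsilon/2)y$.
- **(E3)** At most $27$ pairs $\{i,j\}$ are *close*, meaning that $|V_i(\omega)-V_j(\omega)|\le2n^{-3}$.

Indeed, Lemma A.2 and Hoeffding's inequality for U-statistics bound the failure probability of (E1) by $Ce^{-c\eta^8y}$. Since $|\log q_\omega|\le C_m\sqrt x$, Hoeffding's inequality bounds that of (E2) by $e^{-\epsilon^2y/C_m}$. Both bounds are $O(n^{-7})$ when $K$ is large.

For (E3), call $i$ *late* if it is close to some $j<i$. The $V_i(\omega)$ are i.i.d. uniform, so this has conditional probability at most $4n^{-2}$ given the earlier values. Seven late indices therefore occur with probability at most $n^7(4n^{-2})^7$. No two non-late indices are close, so each late index is close to at most two non-late ones. With at most six late indices, there are at most $\binom62+12=27$ close pairs.

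With probability at least $1/2$, all three events thus hold at every vertex.

*Step 3: reaching a neighbourhood of the target.* On that event, extend the values of $(\widehat T-t,\widehat\rho-r)$ from the vertices to $\Omega$ by bilinear interpolation. By (10) and (E1), the first coordinate has the sign of $a$ on the sides $a=\pm\eta$. The second has the sign of $b$ on the sides $b=\pm\eta^3$. The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map with these boundary signs has a zero. Hence $(N_1^*,N_2^*)$ lies in the convex hull of the values of $(N_1,N_2)$ at the four vertices of some cell.

Between two vertices of a cell, only close pairs can change their $V$-order. The two rank permutations therefore differ by at most $27$ transpositions of consecutive values. Each such transposition changes $N_1$ by one and $N_2$ by less than $n$. So at any vertex of this cell, the permutation lies in

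$$\mathcal E=\big\{|N_1-N_1^*|\le27,\ |N_2-N_2^*|\le27n\big\}.$$

By the pigeonhole principle, there is a deterministic vertex at which $\mathcal E$ and (E2) both hold with probability at least $1/(8n^6)$. Changing measure from $q_\omega$ to $\Pi$ gives

$$\mathbb P_0(\mathcal E)\ge\frac{e^{-(1+\epsilon/2)y}}{8n^6}. \tag{11}$$

*Step 4: reaching the target.* Let $\Delta_k=R_{2k}-R_{2k-1}$. Exchanging the entries in positions $2k-1$ and $2k$ changes $(N_1,N_2)$ by $(\operatorname{sgn}\Delta_k,\Delta_k)$. These changes add up over distinct $k$.

Call a permutation *flexible* if, for every integer $z$ with $|z|\le n/8$, there are $1000$ disjoint pairs $\{k,k'\}$ such that $\Delta_k>0>\Delta_{k'}$ and $\Delta_k+\Delta_{k'}=z$. We claim that a uniform permutation is flexible with probability at least $1-e^{-cn}$.

Put $n_0=\lfloor n/100\rfloor$, and reveal the first $2n_0$ pairs of entries in turn. At most $n/25$ values are ever used. For any integer $d$ with $1\le|d|\le n/2$, at least $n/2-2n/25$ unused ordered pairs have difference $d$. So the next gap equals $d$ with conditional probability at least $0.4/n$.

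In each of the first $n_0$ steps, at least $n/10$ integers of $[n/4,3n/8]$ have not yet occurred as gaps. A new one therefore occurs with conditional probability at least $0.04$. Except with probability $e^{-cn}$, at least $0.02n_0$ distinct ones are collected.

Now fix $z$. For each collected value $d$, the gap $z-d$ needed to match it lies in $[-n/2,-n/8]$. Until $1000$ matches have been made, each of the next $n_0$ steps matches an unmatched value with conditional probability at least $0.4(0.02n_0-1000)/n\ge c$. So $1000$ matches are made except with probability $e^{-cn}$. A union bound over $z$ proves the claim.

For $\delta$ small, the flexible permutations in $\mathcal E$ thus have probability at least half the right side of (11). Take one of them. At most $27$ exchanges make $N_1=N_1^*$, and they leave $|N_2-N_2^*|\le54n$. Write $N_2^*-N_2$ as a sum of at most $440$ integers of modulus at most $n/8$. Realise each of them by an unused pair $\{k,k'\}$, which leaves $N_1$ unchanged. Such a pair is always available, since at most $27+880=907$ indices are used in total.

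The resulting permutation has $(N_1,N_2)=(N_1^*,N_2^*)$. Each permutation arises in this way from at most $n^{907}$ starting permutations. Therefore

$$\mathbb P_0(\widehat T=t,\widehat\rho=r)\ge\frac{e^{-(1+\epsilon/2)y}}{16\,n^{913}}\ge e^{-(1+\epsilon)y}$$

when $K$ is large. The final assertion of the theorem follows by taking $y=nJ(t,r)$ in (a) and (b). □

### Proof of Theorem 4.2

(a) For each fixed $\epsilon>0$, Theorem 4.1(a), applied with a smaller tolerance, gives $p\,\mathbb P_0(n\widehat J\ge(1+\epsilon)\log p)\to0$. The same then holds for a sequence $\epsilon_n$ that tends to zero slowly enough. Both claims follow.

(b) We may take $\epsilon<1$. Suppose that the rule accepts a point of $\Lambda_n$ with $nJ\le(1-\epsilon)\log p$. By Theorem 4.1(b), its null retention probability is then at least $p^{-1+\epsilon^2}$. For a sparse rule this is impossible when $n$ is large.

(c) Put $x=\log p/n$. We have $\operatorname{Var}(\widehat\rho/\sqrt x)\le C/\log p$, and by Lemma A.2, $\operatorname{Var}(\widehat T/x)\le w_n^2+8/\log^2p$.

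Suppose that the norm of $(t_n,r_n,w_n)$ tends to infinity. Every subsequence has a further subsequence of one of two kinds. Either $w_n\to\infty$, and then (3) gives $|\widehat T|/x\to\infty$ in probability. Or $w_n$ is bounded and one of $|t_n|,|r_n|$ tends to infinity, and then Chebyshev's inequality applies. In both cases, (4) gives $\widehat J/x\to\infty$ in probability.

Suppose instead that the vector converges. Then $(\widehat T/x,\widehat\rho/\sqrt x)$ converges in law to $(t+w\xi,r)$. For $w=0$ this follows from the variance bounds. For $w>0$ it follows from (7), since $\sigma\sqrt n=w_n\log p\to\infty$. By homogeneity and continuity, $\widehat J/x$ converges in law to $J(t+w\xi,r)$.

The function $J(\cdot,r)$ is convex. Its unique minimiser is $0$, because $\psi(\gamma)=1+O(\gamma^2)$. It therefore takes each value at most twice, so under our hypotheses the limit has no atom at $1$. This gives the limit for $\widehat{\mathcal S}^J$. The bound for sparse rules follows from (b) on letting $\epsilon\to0$. □

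### Proof of Theorem 4.3

The vector $(X,Z)$ is Gaussian, with $\operatorname{Var}(Z)=2\mathbf D$ and $\operatorname{Cov}(Z,X)=\mathbf D$. We may represent $Y$ as a function of $X_{\mathcal S}$ and of noise independent of $(X,Z)$. The variables $Z_j$ with $j\notin\mathcal S$ are then mutually independent, and jointly independent of $(Y,Z_{\mathcal S})$.

Condition on the responses, on their tie-breaking, and on the sample of $Z_{\mathcal S}$. The rank permutations of the inactive features are then independent and uniform. Their p-values are thus valid, mutually independent, and independent of the other p-values. The theorem of Benjamini and Hochberg (1995) gives the FDR bound.

Every p-value at most $\alpha/p$ is selected. By Lemma A.2, such a p-value is obtained whenever $n|\widehat T|\ge C\log(ep/\alpha)$. The power bound now follows from (3).

Given $(X,Y)$, the vector $Z$ is Gaussian with covariance $2\mathbf D-\mathbf D\Sigma^{-1}\mathbf D\succ0$. Each pair $(Z_j,Y)$ is therefore regular. By Theorem 3.1(a), it remains to show that this pair is dependent when $j\in\mathcal S$.

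In the single-index model, $\operatorname{Cov}(Z_j,\beta^\top X)=\mathbf D_{jj}\beta_j\ne0$. So $Z_j=a\beta^\top X+G$, where $a\ne0$ and $G$ is Gaussian and independent of $(\beta^\top X,\varepsilon)$. For bounded $\phi$ and real $z$,

$$\operatorname{Cov}\big(e^{izZ_j},\phi(Y)\big)=\mathbb E[e^{izG}]\,\operatorname{Cov}\big(e^{iza\beta^\top X},\phi(Y)\big).$$

The first factor never vanishes. Independence of $Z_j$ and $Y$ would thus make $Y$ independent of $\beta^\top X$, and hence of $X$. This contradicts $j\in\mathcal S$.

In the additive model, $Z_j$ is independent of each $X_l$ with $l\ne j$. Also, $Z_j=aX_j+G$, where $a\ne0$ and $G$ is Gaussian and independent of $X_j$. Hence

$$\operatorname{Cov}\big(e^{izZ_j},Y\big)=\mathbb E[e^{izG}]\,\operatorname{Cov}\big(e^{izaX_j},f_j(X_j)\big).$$

By uniqueness of Fourier transforms, this vanishes for all $z$ only if $f_j(X_j)$ is almost surely constant. That again contradicts $j\in\mathcal S$. □
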